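# A Sharp Regularization Threshold for Nonmonotone Coderivative-Based Newton Methods in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Newton methods often take the regularization parameter proportional to the $p$th power of a gradient norm, with $p\in(0,1]$. Kazemdehbashi, Liu and Mordukhovich recently combined this choice with a nonmonotone line search of memory $M$ and asserted that the gradients tend to zero for all $p$ and $M$. Under mild restrictions on the other parameters, we determine when this holds for all convex $C^{1,1}$ functions with bounded level sets. If the previous gradient is used, as in their adaptive rules, and $M\ge2$, it holds if and only if
$$p<\frac{1}{4\cos^2\big(\pi/(M+1)\big)}.$$
If the current gradient is used and $M\ge1$, it holds if and only if $p<1$. Below these thresholds we find the exact worst-case exponent of the last-iterate rate under quadratic growth. At the thresholds, convergence still holds for convex semialgebraic functions with exact generalized Hessians. For every rational $p\le 1$ above the first threshold, it fails for a convex semialgebraic function with quadratic growth. The applications of the method to Lasso and support vector machines converge for all $p$ and $M$.

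**Keywords:** Newton-type methods, nonmonotone line search, adaptive regularization, lower bounds, semialgebraic functions

## 1 Introduction

The regularized Newton method is a standard tool for the problem
$$\min f(x)\quad\text{s.t.}\quad x\in\mathbb R^n \tag{1.1}$$
when $f$ is convex and its Hessian may be singular. It adds to the Hessian a multiple of the identity, usually proportional to $\|\nabla f(x_k)\|^p$. Two common exponents are $p=1$ [12] and $p=1/2$ [13]. When $f$ is only of class $C^{1,1}$, the Hessian can be replaced by the coderivative of the gradient mapping.

In [11], Khanh, Mordukhovich, Phat and Tran globalized such a method by the Armijo line search. In [5], Chao, Mordukhovich, Shi and Zhang used the Wolfe line search and proved that all accumulation points are stationary for every $p\in(0,1]$. Both methods are monotone. In [10], Kazemdehbashi, Liu and Mordukhovich introduced the Nonmonotone Coderivative-based Newton (NCN) method, which has a Hybrid Adaptive Nonmonotone (HAN) line search and two adaptive regularization rules. Proposition 4.1 of [10] asserts that $\nabla f(x_k)\to0$ for every $p\in(0,1]$ and every memory length.

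The classical nonmonotone theory of Grippo, Lampariello and Lucidi [9] bounds the direction by a multiple of the gradient norm. Regularized Newton directions need not satisfy such a bound. Further sufficient conditions for convergence appear in [7, 1]. The argument in [10, Lemma A.1] infers that the function values converge because their running maxima converge. This inference is not valid, and we show that the assertion itself holds only for part of the parameter range.

There are two readings of the NCN method, and we treat both. The update rules (3.7) and (3.8) of [10] compute the regularization parameter from the *previous* gradient, whereas Algorithm 2 and the proofs in [10] use the *current* one. Previous gradients also enter the monotone method of [15], where a fallback step guards against a regularizer that is too small.

The threshold for the first reading has a simple origin. Writing $g_k=\nabla f(x_k)$, one has $\|g_{k+1}\|\le \mathrm{const}\cdot\|g_k\|/\|g_{k-1}\|^p$. In the extreme case the numbers $-\log\|g_k\|$ follow the recurrence $a_{k+1}=a_k-pa_{k-1}$, which oscillates when $p>1/4$. The iterates can then come arbitrarily close to a minimizer and climb back within half a period. The line search permits the climb if half a period fits into its memory window.

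Our contributions concern convex $C^{1,1}$ functions with bounded level sets, under the parameter restrictions (3.4) below.

- First, we find the exact range of $p$ for which $\nabla f(x_k)\to0$ is guaranteed.
- Second, whenever the threshold is finite, we find the exact worst-case rate exponent below it under quadratic growth. This exponent tends to zero as $p$ approaches the threshold.
- Third, we show that semialgebraicity restores convergence of the exact method at the threshold, but at no larger rational $p\le1$.

To our knowledge, no threshold of this kind was known. Our examples prescribe the iterates and then interpolate, a technique used for Newton's method in [4] and for convex functions in [3].

Section 2 collects the tools, and Section 3 describes the method and states the main theorem. Section 4 proves the positive results, and Section 5 constructs the examples. Section 6 treats Lasso and support vector machine (SVM) problems, and Section 7 concludes. Auxiliary results are proved in two appendices.

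## 2 Tools of Variational Analysis and Semialgebraic Geometry

We write $A\lesssim B$ if $A\le KB$ for a constant $K>0$ independent of the running index or parameter, and $A\asymp B$ if $A\lesssim B\lesssim A$. A function is of class $C^{1,1}$ if its gradient is locally Lipschitz.

For such a function, $\partial_C^2f(x)$ denotes the Clarke generalized Jacobian of $\nabla f$ at $x$. The *generalized Hessian* is the limiting coderivative $D^*\nabla f(x)$. It satisfies [14, 6]
$$D^*\nabla f(x)(u)=\partial\langle u,\nabla f\rangle(x)\subset\{Hu\mid H\in\partial_C^2f(x)\}. \tag{2.1}$$
The matrices in $\partial_C^2f(x)$ are symmetric and locally bounded, and they are positive semidefinite if $f$ is convex. If $f$ is $C^2$ near $x$, all sets in (2.1) equal $\{\nabla^2f(x)u\}$.

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A mapping is semialgebraic if its graph is. We use the following facts; see [2] for the first three.

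**(S1)** A set defined by a first-order formula from semialgebraic data is semialgebraic. In particular, $\partial_C^2f$ is semialgebraic if $f$ is.

**(S2)** A semialgebraic function $h$ on $(0,\varepsilon)$ has a convergent Puiseux expansion at $0$. Hence, for small $t$, it is smooth and either constant or strictly monotone. If it is positive, it exceeds a power of $t$. If it is bounded, then $th'$ and $t^2h''$ are bounded, and $h(t^m)$ extends analytically to $t=0$ for some $m\in\mathbb N$.

**(S3)** Every point in the closure of a semialgebraic set is the limit, as $t\downarrow0$, of a semialgebraic curve in the set.

**(S4)** If $f$ is semialgebraic and $C^{1,1}$, and $x(\cdot)$ is a $C^1$ curve, then for almost every $t$ we have $\frac{d}{dt}\nabla f(x(t))=H\dot x(t)$ for all $H\in\partial_C^2f(x(t))$. This follows from [8, Theorem 5.8], applied to each component of $\nabla f$, and [6, Proposition 2.6.2].

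We also fix two semialgebraic $C^2$ functions $\chi$ and $\phi$ supported in $[-1,1]$. The first satisfies $0\le\chi\le1$ and equals $1$ near $0$. The second satisfies
$$\phi(u)=u^2/2\ \text{ near }0,\qquad |\phi''|\le1,\qquad |\phi|\le1/2 .$$
To obtain $\phi$, take $\phi''$ even, continuous and piecewise linear. Start with a narrow plateau of height one at the origin, and add small multiples of hat functions on $[\frac13,\frac23]$ and $[\frac23,1]$ so that $\int_0^1\phi''=\int_0^1u\phi''=0$.

## 3 The Nonmonotone Method and Its Critical Exponent

### 3.1 The HAN line search

The parameters are $0\le C_2\le C_1\le1$, integers $M_1,M_2,S\ge0$, and numbers $0<\beta<1<\gamma$ and $0<c<c'<1$. A trial step $\alpha>0$ is given the memory
$$M(\alpha)=0\ \text{ if }\alpha>C_1,\qquad M(\alpha)=M_1\ \text{ if }C_2<\alpha\le C_1,\qquad M(\alpha)=M_2\ \text{ if }\alpha\le C_2 .$$
Starting from $\alpha=1$, the search [10, Algorithm 4] tests
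$$f(x_k+\alpha d_k)\le\max_{0\le j\le\min\{k,M(\alpha)\}}f(x_{k-j})+c\alpha\langle g_k,d_k\rangle. \tag{3.1}$$
If (3.1) fails, $\alpha$ is replaced by $\beta\alpha$. If it holds, $\alpha$ is returned, with one exception. When $\alpha\le C_2$, fewer than $S$ expansions have been made, and the *curvature condition* $\langle\nabla f(x_k+\alpha d_k),d_k\rangle\ge c'\langle g_k,d_k\rangle$ fails, $\alpha$ is expanded to $\gamma\alpha$ and the search continues.

The *memory* of the method is $M:=\max_{\alpha>0}M(\alpha)$. The choice $C_1=1$, $C_2=0$ gives the line search of [9].

### 3.2 Directions and adaptive regularization

The NCN method sets $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is returned by the HAN line search and
$$-g_k\in D^*\nabla f(x_k)(d_k)+\mu_kR_kd_k,\qquad \mu_k=\theta_k\,q\,\|g_{k-\tau}\|^p. \tag{3.2}$$
Here $q>0$, $p\in(0,1]$, $g_{-1}:=g_0$ and $\theta_0:=1$. The *lag* $\tau\in\{0,1\}$ distinguishes the two readings. The symmetric matrices $R_k$ have eigenvalues in a fixed compact subset of $(0,\infty)$. All our examples use $R_k=I$.

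Given $0<\eta_1<1<\eta_2$ and $0<T_1<T_2$, the factor $\theta_{k+1}$ is chosen by one of two rules. The *line search rule* takes $\eta_1$ if $\alpha_k=1$, takes $\eta_2$ if $\alpha_k\le T_1$, and takes $1$ otherwise. The *trust-region rule* takes $\eta_1$ if $\rho_k\ge T_2$, takes $\eta_2$ if $\rho_k\le T_1$, and takes $1$ otherwise, where
$$\rho_k:=\frac{f(x_k)-f(x_k+d_k)}{-\frac12\langle g_k,d_k\rangle}. \tag{3.3}$$
Our results hold for either rule and for all parameters satisfying
$$c<\tfrac12,\qquad T_2<1,\qquad M_1\le M_2. \tag{3.4}$$
The last condition ensures that $M(\alpha)=M$ for all small $\alpha$. We consider only infinite runs, so $g_k\ne0$ for all $k$.

### 3.3 The critical exponent

Define polynomials $U_i=U_i(p)$, which are rescaled Chebyshev polynomials, by
$$U_0=0,\qquad U_1=1,\qquad U_{i+1}=U_i-pU_{i-1}. \tag{3.5}$$
The critical exponent $p^*$ and, for $p<p^*$, the number $\sigma\ge1$ are defined as follows.

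| Case | $p^*$ | $\sigma$ |
|---|---|---|
| $M\le\tau$ | $\infty$ | $1$ |
| $\tau=0,\ M\ge1$ | $1$ | $\dfrac1{1-p}$ |
| $\tau=1,\ M\ge2$ | $\dfrac1{4\cos^2(\pi/(M+1))}$ | $\dfrac{U_{M-1}+p^{M-1}}{U_{M+1}}$ |

For $\tau=1$ and $M=2,3,4,5,10$, the values of $p^*$ are $1,\ \frac12,\ 0.381\ldots,\ \frac13,\ 0.271\ldots$. They decrease to $\frac14$ as $M\to\infty$.

Put $\Omega:=\{x\mid f(x)\le f(x_0)\}$ and $f_*:=\min f$. We say that $f$ has *quadratic growth* if $f(x)-f_*\gtrsim\operatorname{dist}^2(x;\operatorname{argmin}f)$ on $\Omega$.

**Theorem 3.1 (Sharp threshold and rate).** *Assume (3.4), and consider the method (3.2) on convex $C^{1,1}$ functions with $\Omega$ bounded.*

*(i) The gradients tend to zero for every such function and every run if and only if $p<p^*$.*

*(ii) If $p<p^*$ and $f$ has quadratic growth, then $\|g_k\|=O(k^{-1/(p\sigma)})$. If $M>\tau$, then $O$ cannot be replaced by $o$.*

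*(iii) If $f$ is semialgebraic, the gradients also tend to zero for $p=p^*$. For every rational $p\in(p^*,1]$, they fail to do so for some semialgebraic $f$ and some $x_0$.*

The theorem follows from Propositions 4.1, 4.2, 5.1 and 5.3. For example, when $\tau=1$ the exact rate exponent is $\frac{1-p}{p(1+p)}$ for $M=2$ and $\frac{1-2p}{p(1+p^2)}$ for $M=3$.

## 4 Convergence Analysis

Throughout this section, $f$ is convex and $C^{1,1}$, and $\Omega$ is bounded. Let $L$ be a Lipschitz constant of $\nabla f$ on a neighborhood of $\Omega$. By (2.1), whenever $x_k\in\Omega$ we have
$$(H_k+\mu_kR_k)d_k=-g_k,\qquad 0\preceq H_k\preceq LI, \tag{4.1}$$
with $H_k\in\partial_C^2f(x_k)$. The first proposition uses only (4.1). It therefore also covers bounded positive semidefinite approximations of the generalized Hessian.

**Proposition 4.1 (Convergence below the threshold).** *If $p<p^*$, then $f(x_k)\to f_*$ and $g_k\to0$. If $f$ also has quadratic growth, then*
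$$f(x_k)-f_*=O\big(k^{-2/(p\sigma)}\big),\qquad \|g_k\|=O\big(k^{-1/(p\sigma)}\big).$$

*Proof.* We proceed through four claims. The first two hold for every $p$. Put $F_k:=\max_{0\le j\le\min\{k,M\}}f(x_{k-j})$.

**Claim 1.** *The sequence $F_k$ is nonincreasing, all iterates lie in $\Omega$, and*
$$F_k-f(x_{k+1})\gtrsim\mu_k\|g_{k+1}\|^2, \tag{4.2}$$
$$\|g_{k+1}\|\,\|g_{k-\tau}\|^p\lesssim\|g_k\|. \tag{4.3}$$

By induction, (4.1) and (3.1) give $f(x_{k+1})<F_k$. This proves the first two assertions, so $g_k$ and $\mu_k$ are bounded. From (4.1) we get
$$-\langle g_k,d_k\rangle\gtrsim\mu_k\|d_k\|^2,\qquad -\langle g_k,d_k\rangle\gtrsim\|g_k\|^2,\qquad \mu_k\|d_k\|\lesssim\|g_k\|. \tag{4.4}$$
Lemma A.1 then gives $\mu_k\lesssim\alpha_k\lesssim1$. Therefore
$$F_k-f(x_{k+1})\ge-c\alpha_k\langle g_k,d_k\rangle\gtrsim\mu_k\big(\|g_k\|^2+\|\alpha_kd_k\|^2\big).$$
Since $\|g_{k+1}\|\le\|g_k\|+L\|\alpha_kd_k\|$, we obtain (4.2). Multiplying this last inequality by $\mu_k$ and using (4.4) gives (4.3).

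Call an index $k$ a *peak* if $f(x_k)>f(x_j)$ for all $j>k$.

**Claim 2.** *The peaks form an infinite sequence $0=\ell_0<\ell_1<\cdots$ with gaps $\ell_j-\ell_{j-1}\le M+1$. Put*
$$\Delta_j:=f(x_{\ell_j})-f_*,\qquad \epsilon_j:=\min\{1,\|g_{\ell_0}\|,\dots,\|g_{\ell_j}\|\}.$$
*Then $\Delta_j\lesssim\epsilon_j$, and $\Delta_j\lesssim\epsilon_j^2$ under quadratic growth. Moreover,*
$$\Delta_{j-M-1}-\Delta_j\gtrsim\mu_{\ell_j-1}\,\epsilon_j^2\qquad(j\ge M+1). \tag{4.5}$$

For $j>k$ we have $f(x_j)<F_{j-1}\le F_k$. Hence the last index attaining the maximum in $F_k$ is a peak, which proves the first assertion. The bounds on $\Delta_j$ hold because $\Delta_j$ decreases and convexity gives $f(x)-f_*\le\|\nabla f(x)\|\operatorname{dist}(x;\operatorname{argmin}f)$.

Finally, $\ell_j-1-M\ge\ell_{j-M-1}$, so $F_{\ell_j-1}\le f(x_{\ell_{j-M-1}})$. Thus (4.5) follows from (4.2).

**Claim 3.** *Let $\tau=1$ and $p\le p^*$. For $k\ge0$ and $0\le i\le M$,*
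$$\|g_{k+i+1}\|^{U_i}\,\|g_k\|^{p^i}\lesssim\|g_{k+i}\|^{U_{i+1}}. \tag{4.6}$$
*If a gap $N=\ell_j-\ell_{j-1}$ satisfies $N\ge2$ and $U_N>0$, then*
$$\mu_{\ell_j-1}\gtrsim\epsilon_j^{\,p\sigma_N},\qquad\text{where }\ \sigma_N:=\frac{U_{N-2}+p^{N-2}}{U_N}. \tag{4.7}$$

We have $U_1,\dots,U_M>0$, by Lemma B.1 if $M\ge2$ and trivially otherwise. Inequality (4.6) is trivial for $i=0$. For $i\ge1$, raise the case $i-1$ to the power $p$, and raise (4.3) at the index $k+i$ to the power $U_i$. Multiplying the two inequalities cancels $\|g_{k+i-1}\|^{pU_i}$, and (3.5) gives (4.6).

Now take $k=\ell_{j-1}$. The cases $i=N-1$ and $i=N-2$ give
$$\|g_{\ell_j-1}\|^{U_N}\gtrsim\epsilon_j^{\,U_{N-1}+p^{N-1}},\qquad \|g_{\ell_j-2}\|^{U_{N-1}}\gtrsim\|g_{\ell_j-1}\|^{U_{N-2}}\,\epsilon_j^{\,p^{N-2}}.$$
Substitute the first bound into the second and use $U_N+pU_{N-2}=U_{N-1}$. The result is $\|g_{\ell_j-2}\|\gtrsim\epsilon_j^{\sigma_N}$, which gives (4.7).

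**Claim 4.** *If $p<p^*$, then $\Delta_{j-M-2}-\Delta_j\gtrsim\epsilon_j^{2+p\sigma}$ for $j\ge M+2$.*

By (4.5), it suffices to show that $\mu_{\ell_i-1}\gtrsim\epsilon_j^{p\sigma}$ for some $i\in\{j-1,j\}$. There are four cases.

- If $\tau=M=0$, then $\ell_j-1$ is a peak, so $i=j$ works.
- If $\tau=0$ and $M\ge1$, then (4.3) gives $\|g_{\ell_j-1}\|^{1-p}\gtrsim\epsilon_j$, so $i=j$ works.
- If $\tau=1$ and the gaps ending at $\ell_{j-1}$ and $\ell_j$ both equal one, then $\ell_j-2$ is a peak, so $i=j$ works.
- Otherwise $\tau=1$ and one of these gaps is some $N\ge2$. We apply (4.7) and the inequality $\sigma_N\le\sigma$, which follows from Lemma B.1.

Claim 4 gives $\epsilon_j\to0$, and hence $\Delta_j\to0$. Since $f(x_k)-f_*\le\Delta_j$ for $k\ge(M+1)j$, we get $f(x_k)\to f_*$. Compactness of $\Omega$ then gives $g_k\to0$.

Under quadratic growth, put $D_m:=\Delta_{m(M+2)}$ and $\omega:=p\sigma/2$. Then $D_{m-1}-D_m\gtrsim D_m^{1+\omega}$. If $D_m\ge D_{m-1}/2$, the mean value theorem gives $D_m^{-\omega}-D_{m-1}^{-\omega}\gtrsim1$. Otherwise this difference is at least $(2^\omega-1)D_0^{-\omega}$. Hence $D_m=O(m^{-1/\omega})$, which is the rate for the function values. The rate for the gradients follows from $\|g_k\|\le L\operatorname{dist}(x_k;\operatorname{argmin}f)$. ∎

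Estimate (4.2) shows that for every $p$ and $M$,
$$\liminf_{k\to\infty}\|g_k\|=0. \tag{4.8}$$
Indeed, otherwise $F_k$ would drop by a fixed amount every $M+1$ steps. A stopping test on the gradient norm is therefore always met. The threshold decides whether *all* accumulation points are solutions.

The next result requires exact generalized Hessians.

**Proposition 4.2 (Semialgebraic functions at the threshold).** *If $f$ is semialgebraic and $p=p^*$, then every run of (3.2) satisfies $f(x_k)\to f_*$ and $g_k\to0$.*

*Proof.* Suppose that $\Delta_j\not\to0$. Then $\epsilon_j\gtrsim1$, and (4.5) gives $\mu_{\ell_j-1}\to0$.

We first show that $\|g_k\|\lesssim\mu_k$ along infinitely many indices $k=\ell_j-1$. For $\tau=0$ this holds because $p=1$. Let $\tau=1$. By (4.7), only finitely many gaps lie in $\{2,\dots,M\}$. Two consecutive gaps equal to one also force $\mu_{\ell_j-1}\gtrsim1$, so they occur only finitely often. Thus infinitely many gaps equal $M+1$. For these gaps, (4.6) with $k=\ell_{j-1}$ and $i=M-1$ gives
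$$\|g_{\ell_j-1}\|^{U_{M-1}}\lesssim\|g_{\ell_j-2}\|^{U_M}.$$
Since $U_{M+1}=0$, we have $U_M=pU_{M-1}>0$, and the assertion follows.

Along these indices $g_k\to0$, and $d_k$ is bounded by (4.4). Since $\|g_{k+1}\|\gtrsim1$, we also have $\|d_k\|\gtrsim1$. Hence (4.4) and (4.1) give $-\langle g_k,d_k\rangle\gtrsim\|g_k\|$ and $\|H_kd_k\|\lesssim\|g_k\|$. For some $K>0$, the bounded sequence $(x_k,H_k,d_k)$ therefore lies in the semialgebraic set
$$\big\{(x,H,d)\ \big|\ H\in\partial_C^2f(x),\ \ \|Hd\|\le K\|\nabla f(x)\|,\ \ 0<\|\nabla f(x)\|\le-K\langle\nabla f(x),d\rangle\big\}.$$

By (S3), this set contains a bounded semialgebraic curve $(x(t),H(t),d(t))$ along which $g(t):=\nabla f(x(t))\to0$. By (S2), we may assume that $x$, $d$ and $g$ are analytic at $0$. Write $g(t)=t^mu+O(t^{m+1})$ with $u\ne0$ and $m\ge1$. The last inequality defining the set gives $\langle u,d(0)\rangle<0$. On the other hand, (S4) and the symmetry of $H(t)$ give, for almost all small $t$,
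$$mt^{m-1}\langle u,d(0)\rangle+O(t^m)=\langle\dot g,d\rangle=\langle\dot x,Hd\rangle=O(t^m).$$
This is a contradiction. ∎

**Remark 4.3.** A small change removes the threshold. In (3.2), replace $\|g_{k-\tau}\|$ by $\max_{0\le j\le\min\{k,M\}}\|g_{k-j}\|$. The proofs of (4.2) and (4.5) are unchanged. The window ending at $\ell_j-1$ contains $\ell_{j-1}$, so $\mu_{\ell_j-1}\gtrsim\epsilon_j^p$. The conclusions of Proposition 4.1 then hold for all $p$ and $M$, with $\sigma=1$.

## 5 Lower Bounds and Counterexamples

For $1\le i\le M$, let $\alpha^{(i)}$ be the largest number $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $M(\alpha)\ge i$. We call the move from $x_k$ to $z=x_k+\alpha^{(i)}d_k$, where $k\ge i$, an *ascent step of type $i$* if
$$\max_{0\le j<i}f(x_{k-j})<f(z)\le f(x_{k-i})+c\langle g_k,z-x_k\rangle. \tag{5.1}$$
By Lemma A.2, if $f$ is convex, the HAN line search selects this step and $\theta_{k+1}$ depends only on $i$.

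In both examples below, $f$ is $C^2$ near every iterate. The run is therefore uniquely determined by $x_0$.

### 5.1 Univariate functions

**Proposition 5.1 (Sharpness of the threshold and the rate).** *Let $M>\tau$ and $p\in(0,1]$. There are a point $x_0$ and a convex function $f:\mathbb R\to\mathbb R$, with $2$-Lipschitz derivative and $x^2/4\le f(x)\le x^2$, such that the NCN iterates satisfy*
$$\limsup_{k\to\infty}|f'(x_k)|>0\ \ \text{ if }p\ge p^*,\qquad\quad \limsup_{k\to\infty}k^{1/(p\sigma)}|f'(x_k)|>0\ \ \text{ if }p<p^*.$$

*Proof.* If $p\ge p^*$, put $a=0$, $b=1$ and $P_j=1+1/j$. If $p<p^*$, put $a=b=1/(p\sigma)$ and $P_j=j^{-a}$. In both cases $P_j\asymp j^{-a}$ and $P_j-P_{j+1}\asymp j^{-b-1}$ for $j\ge1$.

**Claim 1.** *There are $N\in\{2,\dots,M+1\}$ and numbers $a_0,\dots,a_N$ with*
$$a_0=a_N=a,\qquad a_1\ge\dots\ge a_{N-1}=b+1,\qquad a_{i+1}+pa_{i-\tau}\ge a_i\quad(1\le i<N). \tag{5.2}$$

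For $\tau=0$, take $N=2$. The last condition reads $a\ge(1-p)(b+1)$, and it holds with equality.

For $\tau=1$ and $p\ge p^*$, let $N$ be the first positive index with $U_N\le0$. Lemma B.1 gives $3\le N\le M+1$. Take $a_i=2U_i/U_{N-1}$ for $i<N$ and $a_N=0$. Then (5.2) follows from (3.5).

For $\tau=1$ and $p<p^*$, take $N=M+1$ and
$$a_i=a\,\frac{U_i+p^iU_{N-i}}{U_N}.$$
These numbers are positive and satisfy $a_{i+1}=a_i-pa_{i-1}$, so they decrease from $i=1$ on. Also $a_0=a_N=a$ and $a_{N-2}=a\sigma$. Hence $a_{N-1}=a+pa\sigma=a+1$, which proves the claim.

We now prescribe the iterates. For $j\ge1$, put $r_{j,0}=P_j$ and $r_{j,N}=P_{j+1}$, and choose
$$r_{j,i}\in\big[3^i\varepsilon j^{-a_i},\ 2\cdot3^i\varepsilon j^{-a_i}\big]\qquad(1\le i<N).$$
We make these choices so that all the numbers $r_{j,i}$ with $j\ge1$ and $0\le i<N$ are distinct. By (5.2), a sufficiently small $\varepsilon>0$ ensures that for all $j$,
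$$r_{j,1}<\dots<r_{j,N-1}\le\min\{(1-2c)P_{j+1},\ P_j-P_{j+1}\}. \tag{5.3}$$
Put $\alpha^{(0)}:=1$. For $k=(j-1)N+i$ with $0\le i<N$, define
$$x_k:=(-1)^k\lambda r_{j,i},\qquad h_k:=\frac{\alpha^{(i)}r_{j,i}}{r_{j,i}+r_{j,i+1}},\qquad d_k:=-\frac{x_k}{h_k}.$$
Then $x_{k+1}=x_k+\alpha^{(i)}d_k$.

For $i=0$ we have $h_k\ge1/2$. For $i\ge1$, (5.2) gives $h_k\gtrsim j^{a_{i+1}-a_i}\ge j^{-pa_{i-\tau}}\gtrsim r_{j,i-\tau}^p$. Since $h_k$ does not depend on $\lambda$, we can fix $\lambda>0$ so small that
$$\eta_2\,q\,|x_{k-\tau}|^p\le h_k<1\quad\text{for all }k,\qquad\text{where }x_{-1}:=x_0. \tag{5.4}$$

**Claim 2.** *Let $f$ be any convex $C^1$ function with $f(x_k)=x_k^2/2$ and $f'(x_k)=x_k$ for all $k$. Then the HAN line search along $d_k$ returns $\alpha^{(i)}$, and the resulting parameters $\mu_k$ do not depend on the choice of $f$.*

For $i=0$, the monotone Armijo inequality at $\alpha=1$ is equivalent to $r_{j,1}\le(1-2c)P_j$, which follows from (5.3). The curvature condition holds because $f'(x_{k+1})d_k>0$. The ratio $\rho_k$ involves only prescribed values.

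For $i\ge1$, (5.3) gives the first inequality in (5.1). The second follows from
$$2c\,r_{j,i}(r_{j,i}+r_{j,i+1})\le2P_{j+1}(P_j-P_{j+1})\le P_j^2-r_{j,i+1}^2 .$$
So the move is an ascent step of type $i$, and the claim follows from Lemma A.2.

It remains to realize these directions. The numbers $r_{j,i}$ can accumulate only at $0$ and, when $a=0$, at $1$. These accumulation points are not among them. Hence
$$w_k:=\tfrac14\operatorname{dist}\big(x_k;\{0\}\cup\{x_l\mid l\ne k\}\big)$$
is positive. The intervals $[x_k-w_k,x_k+w_k]$ are disjoint and lie in a bounded set, so $w_k\to0$. With $\mu_k$ from Claim 2, define
$$f(x):=\frac{x^2}{2}-\sum_{k\ge0}(1-h_k+\mu_k)\,w_k^2\,\phi\Big(\frac{x-x_k}{w_k}\Big).$$

By (5.4), the coefficients $1-h_k+\mu_k$ lie in $(0,1]$. Truncating the series gives functions with second derivative in $[0,2]$, which converge uniformly together with their first derivatives. Thus $f$ is convex and $f'$ is $2$-Lipschitz. On the $k$th interval $|x|\ge3w_k$, so $|f(x)-x^2/2|\le x^2/18$.

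Near $x_k$ the function $f$ is quadratic, with $f(x_k)=x_k^2/2$, $f'(x_k)=x_k$ and $f''(x_k)+\mu_k=h_k$. By Claim 2 and induction, the method generates exactly the sequence $x_k$. Finally, $|f'(x_{(j-1)N})|=\lambda P_j$. ∎

The inexact method of [10] uses the generalized Hessian of an auxiliary function $\hat f$. Claim 2 applies to the objective $x^2/2$, so we may take the function just constructed as $\hat f$.

**Corollary 5.2.** *If $p\ge p^*$, the inexact NCN method can have a nonstationary accumulation point for the objective $x^2/2$, with $\hat f$ convex and $C^{1,1}$.*

### 5.2 Semialgebraic functions

The second derivative in the preceding example oscillates infinitely often. Proposition 4.2 shows that no semialgebraic example exists at $p=p^*$. Above the threshold such examples do exist.

**Proposition 5.3 (Failure above the threshold).** *Let $\tau=1$ and $M\ge3$, and let $p\in(p^*,1]$ be rational. There are a point $x_0$ and a convex semialgebraic function $f:\mathbb R^6\to\mathbb R$ with the following properties.*

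*(i) $\nabla f$ is Lipschitz, $f(0)=0$ and $f(x)\ge\|x\|^2/8$.*

*(ii) Away from the origin, $f$ is $C^2$ with positive definite Hessian.*

*(iii) The NCN iterates have a nonzero, and hence nonstationary, accumulation point.*

*Proof.* Put $N=M+1$. We construct points $z_0(t),\dots,z_N(t)$ that depend semialgebraically on a small parameter $t>0$. They form one cycle of the run, and $z_N(t)$ is an isometric image of $z_0(t/2)$. All asymptotic statements refer to $t\downarrow0$.

Let $a_i:=\lfloor A\,U_i(p^*)\rfloor$ for $1\le i\le N$, with $A$ large. Then $a_1=a_2$ and $a_N=0$. Since $p>p^*$, the recurrence (3.5) and Lemma B.1 give
$$a_i\ge a_{i+1}+2,\qquad a_{i+1}+pa_{i-1}\ge a_i+2\qquad(2\le i<N). \tag{5.5}$$
Fix $r_*>0$ with $qr_*^p<\min\{c',1/4\}$. Define $\Phi$ on $[0,\infty)$ by
$$\Phi(0)=\Phi'(0)=0,\qquad \Phi''(r)=\max\{1/2,\ 1-(r-r_*)_+\}.$$
Put $\theta^{(2)}:=\eta_1$. For $3\le i\le N$, let $\theta^{(i)}$ be the factor assigned after an ascent step of type $i-1$.

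**Step 1: The radii.** Put $r_i(t):=t^{a_i}$ for $2\le i<N$, and $\mu^{(0)}(t):=\theta^{(N)}q(2t)^{pa_{N-1}}$. For $0\le\delta\le2\mu^{(0)}$, set
$$r_0:=r_*+\delta,\qquad \mu^{(1)}:=\eta_1q\,\Phi'(r_0)^p,\qquad r_1:=(1+1/\mu^{(1)})\,r_2 .$$
We choose $\delta$ so that
$$\big(\Phi''(r_0)+\mu^{(0)}\big)(r_0-r_1)-\Phi'(r_0)=0. \tag{5.6}$$
Here $\Phi''(r_0)=1-\delta$ and $\Phi'(r_0)=r_0-\delta^2/2$. Also $r_1=o(\mu^{(0)})$, because $N\ge4$ gives $a_2>a_{N-1}\ge pa_{N-1}$. The left side of (5.6) is thus $r_*(\mu^{(0)}-\delta)+o(\mu^{(0)})$, uniformly in $\delta$.

By the intermediate value theorem, (5.6) has a smallest root $\delta(t)$, and $\delta(t)/\mu^{(0)}(t)\to1$. This root is semialgebraic by (S1), since $p$ is rational. It determines $r_0(t)$, $\mu^{(1)}(t)$ and $r_1(t)$. Finally, put
$$r_N(t):=r_0(t/2),\qquad \mu^{(i)}:=\theta^{(i)}q\,r_{i-1}^p\quad(2\le i<N).$$
Then $r_i\asymp t^{a_i}$ for $1\le i\le N$, and for small $t$,
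$$r_2<r_1<r_3<\dots<r_N<r_0. \tag{5.7}$$

**Step 2: The curves.** Let $e_0,\dots,e_5$ be the standard basis, and let $\Sigma e_m=e_{m+1}$ with indices modulo $6$. Define
$$v_{i+1}(t):=2\Big(1-\frac{\alpha^{(i)}}{1+\mu^{(i)}}\Big)\frac{r_i}{r_{i+1}}-\frac t2\Big(1+\frac1{a_i}\Big)\quad(2\le i<N),\qquad v_2(t):=v_N(2t).$$
All these functions are $O(t)$ by (5.5). Define the unit vectors
$$u_i(t):=\tfrac12e_0+\tfrac t2e_1+\sqrt{\tfrac34-\tfrac{t^2}4-v_i^2}\;e_3+v_ie_5\quad(2\le i<N),\qquad u_N(t):=u_2(t/2),$$
and the points
$$z_0:=r_0u_2,\qquad z_1:=r_1u_2,\qquad z_i:=r_i\Sigma^{i-2}u_i\quad(2\le i\le N).$$
Thus $z_N(t)=\Sigma^{N-2}z_0(t/2)$.

Let $2\le i<N$. The supports of $u_i$ and $\Sigma u_{i+1}$ share only the coordinates $0$ and $1$, where $\Sigma u_{i+1}$ has the entries $v_{i+1}$ and $1/2$. Therefore
$$\langle z_{i+1},z_i\rangle=r_ir_{i+1}\Big(\frac{v_{i+1}}2+\frac t4\Big)=r_ir_{i+1}\Big(-\frac{t}{4a_i}+O(t^2)\Big), \tag{5.8}$$
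$$\langle z_{i+1},\dot z_i\rangle=\dot r_ir_{i+1}\Big(\frac{v_{i+1}}2+\frac t4\Big(1+\frac1{a_i}\Big)\Big)=\Big(1-\frac{\alpha^{(i)}}{1+\mu^{(i)}}\Big)\langle z_i,\dot z_i\rangle. \tag{5.9}$$

For small $t$, the curves $\Sigma^mz_i$ with $0\le m\le5$ and $1\le i<N$ are pairwise disjoint. Indeed, the largest coordinate of a point on one of them determines the total shift. The ratio of the correspondingly shifted coordinates $1$ and $0$ then determines $t$, and the norm determines $i$ by (5.7). By (S2), each curve can be parametrized by its norm.

**Step 3: The Hessians.** For $2\le i<N$, put
$$s:=z_{i+1}-z_i,\qquad y:=-\alpha^{(i)}z_i-\mu^{(i)}s .$$
By (5.5), we have $r_i=O(t^2r_{i+1})$ and $\mu^{(i)}\|s\|=O(t^2r_i)$. Together with (5.8), this gives
$$\langle s-y,y\rangle=r_ir_{i+1}\Big(\frac{\alpha^{(i)}t}{4a_i}+O(t^2)\Big)>0 .$$
Hence $\langle s-y,s\rangle>\|s-y\|^2$. As in the symmetric rank-one secant formula, define
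$$\nu_i:=\frac{s-y}{\sqrt{\langle s-y,s\rangle}} .$$
Then $\|\nu_i\|<1$ and $(I-\nu_i\nu_i^T)s=y$, that is,
$$\big(I-\nu_i\nu_i^T+\mu^{(i)}I\big)(z_{i+1}-z_i)=-\alpha^{(i)}z_i. \tag{5.10}$$
Since $s-y=(1+\mu^{(i)})z_{i+1}-(1+\mu^{(i)}-\alpha^{(i)})z_i$, identity (5.9) says that $\nu_i\perp\dot z_i$. We also put $\nu_1:=0$.

**Step 4: The function.** Apply Proposition B.2 to the curves $\Sigma^mz_i$ and the vectors $\Sigma^m\nu_i$, for $0\le m\le 5$ and $1\le i<N$, with $\varepsilon=r_*/2$. Let $\Psi$ be the resulting function.

Fix a sufficiently small $t_0>0$, and put
$$\kappa:=q\,\Phi'(r_0(t_0))^p-\mu^{(0)}(t_0)\in(0,1/4).$$
Choose $0<w<r_0(t_0)-r_0(t_0/2)$ and define
$$\widetilde\Phi(r):=\Phi(r)-\kappa w^2\phi\Big(\frac{r-r_0(t_0)}{w}\Big),\qquad f(x):=\widetilde\Phi(\|x\|)-\Psi(x).$$
The correction to $\Phi$ only compensates for the special initial value $\mu_0$. Since $r_0(t)$ is increasing for small $t$, it vanishes near all radii used after the initial one.

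We have $1/4\le\widetilde\Phi''\le5/4$, and $\widetilde\Phi(r)=r^2/2$ for $r\le r_*$. It follows that $f$ is semialgebraic and $C^1$, that $f(x)\ge\|x\|^2/8$, and that $0\prec\nabla^2f\preceq3I$ away from the origin. Every segment is a limit of segments avoiding the origin. Hence $f$ is convex and $\nabla f$ is $3$-Lipschitz. This proves (i) and (ii).

**Step 5: The run.** We show by induction that the method started at $x_0=z_0(t_0)$ generates
$$x_{jN+i}=\Sigma^{j(N-2)}z_i(t),\qquad t=2^{-j}t_0,\quad 0\le i<N,$$
with $\mu_{jN+i}=\mu^{(i)}(t)$ whenever $jN+i\ge1$. The prescribed values and derivatives transform in the same way under $\Sigma$, so we omit its power.

*At $z_0$.* The gradient is $\Phi'(r_0)u_2$, and $u_2$ is an eigenvector of $\nabla^2f+\mu_kI$ with eigenvalue $\Phi''(r_0)+\mu^{(0)}$. For $k=0$ this holds by the choice of $\kappa$. Thus $d_k=z_1-z_0$ by (5.6).

The ratio (3.3) tends to $1$ as $t\downarrow0$, so it exceeds both $2c$ and $T_2$. The inequality $\rho_k\ge2c$ is the monotone Armijo inequality at $\alpha=1$. The curvature condition reads $r_1\le c'\Phi'(r_0)$ and also holds. So the unit step is accepted, and both rules give $\mu_{k+1}=\mu^{(1)}$.

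*At $z_1$.* The gradient is $z_1$ and the Hessian is $I$, so $d_k=-z_1/(1+\mu^{(1)})=z_2-z_1$. Here $\rho_k=1+r_2/r_1>1$. The curvature condition holds because $r_2/r_1<\mu^{(1)}<c'$. The unit step is accepted and $\mu_{k+1}=\mu^{(2)}$.

*At $z_i$ for $2\le i<N$.* The gradient is $z_i$ and the Hessian is $I-\nu_i\nu_i^T$. By (5.10), $z_i+\alpha^{(i)}d_k=z_{i+1}$. The first inequality in (5.1) follows from (5.7).

For $i<N-1$, the second inequality holds because $f(z_0)\to r_*^2/2$ while its other terms tend to zero. For $i=N-1$, it holds because
$$f(z_0)-f(z_N)\ge r_*\big(\delta(t)-\delta(t/2)\big)\asymp t^{pa_{N-1}},\qquad \langle z_{N-1},z_N-z_{N-1}\rangle=O(t^{a_{N-1}+1}).$$
So the move is an ascent step of type $i$. The next parameter is $\mu^{(i+1)}(t)$ if $i<N-1$, and $\mu^{(0)}(t/2)$ if $i=N-1$.

This completes the induction. Since $\|x_{jN}\|\to r_*$, property (iii) follows. ∎

At the accumulation point in (iii), the mapping $\nabla f$ is $C^1$ with invertible derivative. It is therefore metrically regular and semismooth there. Consequently, for $\tau=1$ the local result [10, Proposition 4.2] also fails as stated: its hypotheses do not force the accumulation point to be a minimizer.

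## 6 Application to Lasso and Support Vector Machines

In [10, Section 5], Lasso and SVM problems are solved by applying the NCN method to their forward-backward envelopes. These envelopes are convex, have piecewise affine gradients, and have nonempty compact sets of minimizers. Their level sets are therefore bounded, and the following result applies.

**Proposition 6.1 (Piecewise affine gradients).** *Let $f$ be convex and $C^{1,1}$, let $\Omega$ be bounded, and let $\nabla f$ be piecewise affine with finitely many polyhedral pieces. Then every run of (3.2) satisfies $f(x_k)\to f_*$ and $g_k\to0$, for all $p$, $M$ and $\tau$.*

*Proof.* By (4.8), a subsequence of the iterates converges to a minimizer $\bar x$. For $x$ near $\bar x$, every closed piece containing $x$ also contains $\bar x$. Hence $\nabla f(x)=H(x-\bar x)$ for all $H\in\partial_C^2f(x)$.

For $x_k$ near $\bar x$, equation (4.1) thus becomes $H_k(x_k-\bar x+d_k)=-\mu_kR_kd_k$. Since $H_k\succeq0$, we get $\langle R_kd_k,x_k-\bar x+d_k\rangle\le0$. It follows that $\|d_k\|\lesssim\|x_k-\bar x\|$, and so $\|x_{k+1}-\bar x\|\lesssim\|x_k-\bar x\|$.

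Applying this estimate $M$ times shows that $F_{k+M}\to f_*$ along the subsequence. Since $F_k$ is nonincreasing, the conclusion follows. ∎

## 7 Conclusion

For convex $C^{1,1}$ functions with bounded level sets, and under (3.4), the global convergence statement for the NCN method holds exactly when $p<p^*$. With the lagged adaptive rules, a longer memory lowers this threshold toward $1/4$, and the common choice $p=1/2$ fails from $M=3$ on. For the memory $M=2$ used in the experiments of [10], only $p=1$ fails, and that failure cannot occur for semialgebraic objectives with exact generalized Hessians. Taking the largest gradient norm in the memory window removes the threshold.

Our examples use particular starting points. We have not determined whether failure can occur from an open set of starting points for a semialgebraic function. The critical exponent for lags greater than one also remains open.

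## Appendix A: Properties of the HAN Line Search

**Lemma A.1 (Step-size bounds).** *In the setting of Section 4, let $x_k\in\Omega$ and $\langle g_k,d_k\rangle<0$. Then the search terminates, and*
$$\min\Big\{1,\ \frac{2\beta(1-c)|\langle g_k,d_k\rangle|}{L\|d_k\|^2}\Big\}\le\alpha_k\le\gamma^S .$$

*Proof.* Since $f$ is convex and $\Omega$ is bounded, the steps $\alpha\ge0$ satisfying the monotone Armijo inequality form a compact interval $[0,\alpha']$ with $\alpha'>0$. Equality holds at $\alpha'$, and the corresponding segment lies in $\Omega$. The Lipschitz bound on $\nabla f$ then gives $\alpha'\ge2(1-c)|\langle g_k,d_k\rangle|/(L\|d_k\|^2)$. A trial step is reduced only if it exceeds $\alpha'$, and it is expanded at most $S$ times. ∎

**Lemma A.2 (Ascent steps).** *Let $f$ be convex and $C^1$, let $\langle g_k,d_k\rangle<0$, and let $z=x_k+\alpha^{(i)}d_k$ satisfy (5.1). Then the search returns $\alpha^{(i)}$, and $\rho_k<0$. In particular, under either rule $\theta_{k+1}$ depends only on $i$.*

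*Proof.* The convex function $\alpha\mapsto f(x_k+\alpha d_k)$ is larger at $\alpha^{(i)}$ than at $0$. It therefore has positive derivative on $[\alpha^{(i)},\infty)$. Every earlier trial step has memory less than $i$ and value at least $f(z)$, so it fails (3.1) by the first inequality in (5.1).

The step $\alpha^{(i)}$ passes (3.1) by the second inequality in (5.1). It satisfies the curvature condition because the derivative there is positive. Finally, $f(x_k+d_k)\ge f(z)>f(x_k)$, so $\rho_k<0$. ∎

## Appendix B: Auxiliary Results

**Lemma B.1 (The polynomials $U_i$).**

*(i) Let $M\ge2$ and $p^*=1/(4\cos^2(\pi/(M+1)))$. If $p\le p^*$, then $U_1,\dots,U_M>0$ and $U_{M+1}\ge0$, with equality exactly when $p=p^*$. If $p\ge p^*$, the first positive index $N$ with $U_N\le0$ lies in $\{3,\dots,M+1\}$.*

*(ii) The numbers in (4.7) satisfy $\sigma_2=1$. If $N\ge2$ and $U_1,\dots,U_{N+1}>0$, then $\sigma_N<\sigma_{N+1}$.*

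*Proof.* For $p\le1/4$, the polynomial $z^2-z+p$ has positive roots $z_1,z_2$. Then $U_i=\sum_{j=0}^{i-1}z_1^jz_2^{i-1-j}>0$ for all $i\ge1$. For $p>1/4$, write $p=1/(4\cos^2\vartheta)$ with $\vartheta\in(0,\pi/2)$. Then
$$U_i=p^{(i-1)/2}\,\frac{\sin i\vartheta}{\sin\vartheta}.$$
The angle $\vartheta$ increases with $p$ and equals $\pi/(M+1)$ at $p^*$. This proves (i).

For (ii), the quantity $W_N:=U_NU_{N-1}-U_{N+1}U_{N-2}$ satisfies $W_2=1$ and $W_{N+1}=pW_N$. Hence $W_N=p^{N-2}$, and
$$U_NU_{N+1}(\sigma_{N+1}-\sigma_N)=p^{N-2}\,(1+pU_N-U_{N+1}).$$
This is positive, because (3.5) gives $U_{N+1}\le U_N\le\dots\le U_1=1$. ∎

**Proposition B.2 (Prescribing Hessians along curves).** *For small $r>0$, let $\zeta_l(r)$ be finitely many pairwise disjoint semialgebraic curves in $\mathbb R^n$ with $\|\zeta_l(r)\|=r$. Let $\nu_l(r)$ be semialgebraic vectors with $\|\nu_l\|<1$ and $\nu_l\perp\zeta_l'$. For every $\varepsilon>0$ there is a semialgebraic $C^1$ function $\Psi$, of class $C^2$ away from the origin, with the following properties.*

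*(i) $\Psi(x)=0$ for $\|x\|\ge\varepsilon$, and $|\Psi(x)|\le\|x\|^2/8$ for all $x$.*

*(ii) $-2I\preceq\nabla^2\Psi(x)\prec I$ for $x\ne0$.*

*(iii) For all small $r$, we have $\Psi=0$, $\nabla\Psi=0$ and $\nabla^2\Psi=\nu_l\nu_l^T$ at $\zeta_l(r)$.*

*Proof.* By (S2), there is an integer $K\ge3$ such that for small $r$,
$$1-\|\nu_l(r)\|^2\ge r^{K-2},\qquad \|\zeta_l(r)-\zeta_{l'}(r)\|\ge r^{K-2}\quad(l\ne l'). \tag{B.1}$$
Fix $l$ and omit it from the notation. Applying (S2) to $\zeta/r$ and $\nu$ gives
$$\zeta'=O(1),\qquad \zeta''=O(r^{-1}),\qquad \nu'=O(r^{-1}),\qquad \nu''=O(r^{-2}).$$
Let $\delta\in(0,\varepsilon)$ be small. For $0<r=\|x\|\le\delta$, put
$$\xi:=x-\zeta(r),\qquad h:=\langle\nu(r),\xi\rangle,\qquad u:=\frac{h}{r^{2K}},\qquad G:=r^{4K}\chi\Big(\frac r\delta\Big)\chi\Big(\frac{\|\xi\|^2}{r^{2K}}\Big).$$
Define $\psi:=G\,\phi(u)$ there, and $\psi:=0$ elsewhere. This function is semialgebraic and is $C^2$ away from the origin.

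On the support of $\psi$ we have $\|\xi\|\le r^K$ and $|h|\le r^{2K}$. The following estimates hold there, with constants independent of $\delta$. Since $\nu\perp\zeta'$,
$$\nabla h=\nu+\langle\nu',\xi\rangle\frac xr=\nu+O(r^{K-1}),\qquad \nabla^2h=O(r^{-1}).$$
Consequently,
$$\nabla u=r^{-2K}\big(\nu+O(r^{K-1})\big),\qquad \nabla^2u=O(r^{-2K-1}).$$
The mapping $\xi/r^K$ has first derivatives $O(r^{-K})$ and second derivatives $O(r^{-K-1})$. Hence $\nabla G=O(r^{3K})$ and $\nabla^2G=O(r^{2K})$. The product rule now gives
$$\psi=O(r^{4K}),\qquad\nabla\psi=O(r^{2K}),\qquad \nabla^2\psi=\frac{G\,\phi''(u)}{r^{4K}}\,\nu\nu^T+O(r^{K-1}).$$

The coefficient of $\nu\nu^T$ lies in $[-1,1]$. For small $\delta$, these estimates and the first bound in (B.1) show that $\psi$ is $C^1$ at the origin and satisfies (i) and (ii).

Near $\zeta(r)$, for sufficiently small $r$, we have $\psi=h^2/2$. On the curve, $h=0$ and $\nabla h=\nu$. This gives (iii) for $\psi$ on its own curve.

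By the second bound in (B.1), the supports of the functions $\psi_l$ meet only at the origin when $\delta$ is small. Hence $\Psi:=\sum_l\psi_l$ has all the required properties. ∎
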